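# SOLVABILITY CRITERIA FOR SYSTEMS OF VARIATIONAL INEQUALITIES WITH CONVEX POTENTIALS, AND A SADDLE FUNCTION WITHOUT APPROXIMATE CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify finite systems of mixed variational inequalities in a real Hilbert space in which the unknowns are coupled through a real matrix $A$ and the potentials are arbitrary proper lower semicontinuous convex functions with bounded domains. Three cases occur. If every irreducible block of $A$ is monotone after a positive diagonal scaling, a solution always exists. If some blocks are not, but each of these comes from a minimization or a nonconvex-concave min-max problem, exact solutions can fail to exist, yet an $\varepsilon$-solution can be found with a number of proximal steps polynomial in $1/\varepsilon$ and independent of the dimension. For every other matrix there is a fixed accuracy that some system in $\ell^2$ cannot attain, and attaining it in $\mathbf R^d$ takes exponentially many queries. The main tool is a smooth saddle function on $\ell^2\times\ell^2$ whose gradient is Lipschitz continuous and bounded away from zero. As consequences we obtain an exponential query lower bound for smooth min-max problems on Euclidean balls at constant accuracy, and the exact parameter range in which the general system of variational inequalities with convex gradient fields is solvable on every bounded closed convex set.

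*2020 Mathematics Subject Classification.* 47J20, 47H09, 49J35, 58E05, 90C60.

*Key words and phrases.* System of variational inequalities, convex minimization, diagonal stability, saddle function, minimal displacement, query complexity.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $P_C$ be the nearest point map onto $C$. Given $F_1,F_2:C\to H$ and $\nu_1,\nu_2>0$, the general system of variational inequalities (GSVI) asks for $(x,y)\in C\times C$ with

$$
\begin{cases}\langle \nu_1F_1y+x-y,\,z-x\rangle\ge0,&\forall z\in C,\\ \langle \nu_2F_2x+y-x,\,z-y\rangle\ge0,&\forall z\in C.\end{cases}\tag{1.1}
$$

Ceng, Wang and Yao [13] showed that its solutions correspond to the fixed points of

$$G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).$$

Ceng, Plubtieng, Wong and Yao [12] combined (1.1) with convex minimization, mixed equilibrium and fixed point constraints. Their convergence theorems assume that a solution exists, and they restrict $\nu_1,\nu_2$ so that each factor of $G$ is nonexpansive. The calculus of Bartz, Dao and Phan [5] allows one parameter to exceed this range when the other is small. These are sufficient conditions. They leave open which ways of coupling convex problems produce a solvable system.

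To state this question, fix a real $m\times m$ matrix $A=(a_{ij})$. Given proper lower semicontinuous convex functions $\varphi_i:H\to\mathbf R\cup\{+\infty\}$, we seek $x_i\in\operatorname{dom}\varphi_i$ such that

$$
\Big\langle\sum_{j=1}^m a_{ij}x_j,\;z-x_i\Big\rangle+\varphi_i(z)-\varphi_i(x_i)\ge0,\qquad\forall z\in H,\quad i=1,\dots,m.\tag{1.2}
$$

With $\varphi(x)=\sum_i\varphi_i(x_i)$, this reads $0\in Ax+\partial\varphi(x)$.

System (1.2) contains convex minimization, cycles of projections, and Nash equilibria of convex games with interactions $a_{ij}\langle x_i,x_j\rangle$. It also contains (1.1) when $F_j=\nabla f_j$, where $f_j$ is convex on $H$ with $L_j$-Lipschitz gradient. In that case put $h_j=\nu_jL_j$ and use the unknowns $(x,y,\nu_1F_1y,\nu_2F_2x)$. Take $\varphi_1=\varphi_2$ to be the indicator of $C$, take $\varphi_{j+2}=(\nu_jf_j)^*-\|\cdot\|^2/(2h_j)$, and set

$$
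A=\begin{pmatrix}1&-1&1&0\\-1&1&0&1\\0&-1&1/h_1&0\\-1&0&0&1/h_2\end{pmatrix}.\tag{1.3}
$$

Two mechanisms for solving such systems are known. One is monotonicity after weighting the inequalities, as in Rosen [20]. The other is descent of a potential, as in Monderer and Shapley [19]. Descent also works for min-max problems that are concave in the maximizing variable; see Kong and Monteiro [16].

On the negative side, Baillon, Combettes and Cominetti [2] proved that cycles of three or more projections have no variational characterization. Lin and Sternfeld [17] constructed Lipschitz self-maps of noncompact convex sets without approximate fixed points. Exponential query bounds for Lipschitz maps are due to Hirsch, Papadimitriou and Vavasis [15] and, on Euclidean balls, to Attias et al. [1]. These maps are not built from gradients. For min-max problems on a product set, an exponential bound was obtained only recently, by Bernasconi, Castiglioni, Celli and Hollender [9]. It has the form $2^{\Omega(d^c)}$ and holds on cubes, at an accuracy that tends to zero as $d$ grows.

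We show that the two known mechanisms are the only ones. The *blocks* of $A$ are its principal submatrices on the strongly connected components of the digraph that has an arc $i\to j$ when $a_{ij}\ne0$. A matrix with one block is *irreducible*.

**Definition 1.1.** An irreducible matrix $A$ is called

* *monotone* if $DA+A^TD$ is positive semidefinite for some positive diagonal matrix $D$;
* *symmetrizable* if $SA$ is symmetric for some invertible $S=\operatorname{diag}(s_i)$;
* *variational* if such an $S$ can be chosen so that the principal submatrix of $SA$ on $\{i:s_i<0\}$ is negative semidefinite or empty.

For potentials with domains in the unit ball, Theorems 3.1 and 5.1 give the following classification. All constants depend only on $A$.

| Blocks of $A$ | Existence when $\dim H=\infty$ | Queries for an $\varepsilon$-solution |
|---|---|---|
| all monotone | a solution always exists | $O(\varepsilon^{-1}\log\varepsilon^{-1})$ in every $H$ |
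| all monotone or variational, not all monotone | $\varepsilon$-solutions always exist, exact ones need not | $O(\varepsilon^{-3}\log\varepsilon^{-1})$ in every $H$ |
| some block is neither | some system has no $\varepsilon_0$-solution | at least $e^{cd}$ in $\mathbf R^d$ for $\varepsilon=\varepsilon_0$ and large $d$ |

The hardest matrices are those that are symmetrizable but not variational. For them (1.2) describes the critical points of a saddle function. Critical point theorems for such functions, like that of Benci and Rabinowitz [7], use compactness. Theorem 4.1 shows that without compactness even approximate critical points can be absent. It also gives a bound $e^{cd}$ for min-max problems on Euclidean balls at an accuracy independent of $d$. Corollary 5.2 applies the classification to (1.1).

Several devices are borrowed. The tube around a long curve comes from [15], and hiding the curve by random directions is standard; see [11]. The term $\langle Z(p),w\rangle$ in Section 4 follows Daskalakis, Skoulakis and Zampetakis [14]. Combining it with quadratic penalties of both signs is an idea of Bernasconi and Castiglioni [8]. Here these penalties are arranged in a closed loop, along which a periodic function increases at all approximate critical points in its other variables.

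## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $i_C$ for the indicator function and $N_C$ for the normal cone. Real matrices act on powers of a Hilbert space in the natural way. Standard facts on monotone operators and conjugate functions are taken from [6].

The data $\varphi_1,\dots,\varphi_m$ are *admissible* if they are proper, lower semicontinuous and convex, with domains in $\mathbb B$. A point $x$ is an *$\varepsilon$-solution* of (1.2) if

$$\operatorname{dist}(0,Ax+\partial\varphi(x))\le\varepsilon .$$

A *query* returns $\varphi_i(y)$ or $\operatorname{prox}_{\lambda\varphi_i}(y)$ for a chosen $i$, $y\in H$ and $\lambda>0$. Algorithms know $A$ and may be randomized, and query counts are worst-case counts. When $\dim H<\infty$, Brouwer's theorem applied to $x\mapsto\operatorname{prox}_\varphi(x-Ax)$ gives a solution for every $A$ and all admissible data.

We use three elementary reductions.

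* **(R1)** Taking $\varphi_j=i_{\{0\}}$ for $j\notin I$ reduces (1.2) to the principal submatrix on $I$.
* **(R2)** Data on a closed subspace can be extended by $+\infty$. This changes neither the $\varepsilon$-solutions nor the power of queries.
* **(R3)** Replacing $\varphi_i$ by $R^{-2}\varphi_i(R\,\cdot)$ divides domains and residuals by $R$.

**Lemma 2.1** (cf. [18]). *Let $0<\varepsilon\le\frac12$, let $T$ be an $m\times m$ matrix with $\langle Tx,x\rangle\ge\varepsilon\|x\|^2$, and let $b\in H^m$. For admissible data, $b\in Tx+\partial\varphi(x)$ has a unique solution $x^*$. With $O(\varepsilon^{-1}\log\varepsilon^{-1})$ queries one finds $x$ such that*

$$\|x-x^*\|\le\varepsilon/2,\qquad \operatorname{dist}(b,Tx+\partial\varphi(x))\le\varepsilon .$$

*The constant depends only on $m$ and on upper bounds for $\|T\|$ and $\|b\|$.*

*Proof.* The Peaceman–Rachford map

$$w\mapsto(I+T)^{-1}\big((I-T)(2\operatorname{prox}_\varphi w-w)+2b\big)$$

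is a contraction with factor at most $(1-4\varepsilon/(1+\|T\|)^2)^{1/2}$. Its fixed point is $w^*=x^*+b-Tx^*$, whose norm is $O(1)$. If $x=\operatorname{prox}_\varphi w$, then $w-x\in\partial\varphi(x)$. The vectors $x$ and $w-x$ lie within $\|w-w^*\|$ of $x^*$ and $b-Tx^*$, respectively. It suffices to iterate from $w=0$. □

The separation argument in the next lemma is in the spirit of [4].

**Lemma 2.2.** *If $A$ is irreducible and not monotone, there are $\zeta_1,\dots,\zeta_m\in\mathbf R^m$ and an index set $I$ such that*

$$\det\big(a_{ij}\langle\zeta_i,\zeta_j\rangle\big)_{i,j\in I}<0.\tag{2.1}$$

*Proof.* Suppose that the convex cone $\{((AX)_{ii})_i:X\succeq0\}$ misses the open negative orthant. Separation gives a nonzero $D=\operatorname{diag}(d_i)\succeq0$ with $DA+A^TD\succeq0$. If $d_j=0$, the $j$th diagonal entry of this matrix vanishes. Then its $j$th column vanishes, so $d_ia_{ij}=0$ for all $i$. Irreducibility forces all $d_j>0$, contrary to the hypothesis.

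Hence there is a Gram matrix $X=(\langle\zeta_i,\zeta_j\rangle)$ for which $B=(a_{ij}X_{ij})$ has negative row sums $-\kappa_i$. Therefore

$$0=\det(B+\operatorname{diag}(\kappa_i))=\sum_I\det B_{II}\prod_{i\notin I}\kappa_i .$$

The term with $I=\emptyset$ is positive, so another term is negative. □

Let $\mathcal P_k$ be the set of tuples $K=(K_1,\dots,K_m)$ of positive definite symmetric $k\times k$ matrices. Put

$$A_K=A\otimes I_k+\operatorname{diag}(K_1,\dots,K_m),\qquad \Lambda=\|A\|+1 .$$

Let $\mathcal U_k$ be the connected component of $\{K\in\mathcal P_k:\det A_K\ne0\}$ containing the tuple $\Lambda I=(\Lambda I_k,\dots,\Lambda I_k)$. On $\mathcal U_k$ we have $\det A_K>0$. The componentwise direct sum of two elements of $\mathcal U_m$ belongs to $\mathcal U_{2m}$.

**Lemma 2.3.** *Let $A$ be irreducible and let (2.1) hold. There is $K^0\in\mathcal P_m\cap\overline{\mathcal U_m}$ such that*

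(i) *$K^0_j\succ\|A\|I_m$ for $j\notin I$;*

(ii) *$\ker A_{K^0}$ is spanned by one vector $u=(u_1,\dots,u_m)$, and $u_1,\dots,u_m\in\mathbf R^m$ are linearly independent.*

*Proof.* Put $J_i=t\zeta_i\zeta_i^T+sI_m$ for $i\in I$ and $J_j=sI_m$ otherwise. For $s=0$, Sylvester's identity gives

$$\det\big(I+\operatorname{diag}(J_i)(A\otimes I_m)\big)=\det\big(\delta_{ij}+t\,a_{ij}\langle\zeta_i,\zeta_j\rangle\big)_{i,j\in I},$$

which is negative for large $t$. Take $s>0$ small and $K_i=J_i^{-1}$. This shows that the open set $\mathcal O$ of tuples in $\mathcal P_m$ satisfying (i) and $\det A_K<0$ is nonempty.

We count dimensions of semialgebraic sets; see [10]. Let $n$ be the dimension of the space of symmetric tuples. Consider the pairs $(K,u)$ with $\|u\|=1$ and $A_Ku=0$, and fix the support $Y=\{i:u_i\ne0\}$.

For fixed $u$, the equations $K_iu_i=-\sum_ja_{ij}u_j$, $i\in Y$, impose $m|Y|$ independent affine conditions on $K$. The vector $u$ ranges over a set of dimension at most $m|Y|-1$. This bound drops to $m|Y|-2$ if the family $(u_i)_{i\in Y}$ is dependent. If $Y$ is a proper subset, the family is dependent, because irreducibility provides $i\notin Y$ for which the relation $\sum_{j\in Y}a_{ij}u_j=0$ is nontrivial.

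Thus all pairs form a set of dimension at most $n-1$, and those with $u_1,\dots,u_m$ dependent form a set of dimension at most $n-2$. Over a tuple with $\dim\ker A_K\ge2$, the fibre has dimension at least one. Consequently the singular tuples that violate (ii) form a set of dimension at most $n-2$.

The lines joining these tuples to $\Lambda I$ fill a set of dimension at most $n-1$. Choose $K'\in\mathcal O$ outside it, and let $K^0$ be the first zero of $\det A_K$ on the segment from $\Lambda I$ to $K'$. □

A *chain* of length $N\in\{2,3,\dots,\infty\}$ in a Hilbert space $E$ is a sequence of $N$ unit vectors $e_j$ such that

$$\langle e_i,e_j\rangle=0\quad(0<|i-j|\le4),\qquad|\langle e_i,e_j\rangle|\le\tfrac16\quad(i\ne j).$$

A point $\xi$ *sees* $e_j$ if $\|\xi\|\le2$ and $\langle\xi,e_j\rangle\ge\frac12$. It is *terminal* if $N<\infty$ and it sees $e_N$. The standard basis of $\ell^2$ is a chain with no terminal points.

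**Lemma 2.4.** *There is an absolute constant $\rho>0$ with the following property. To each chain one can assign smooth functions $V:E\to\mathbf R$ and $\omega:E\to[0,1]$, and a smooth function $\theta$ on a neighbourhood of $\operatorname{supp}\omega$, such that:*

(i) *$V-\frac12\|\cdot\|^2$ and $\omega$ vanish for $\|\xi\|\ge2$. These two functions, $\nabla\theta$, and their derivatives of each order are bounded independently of the chain. Also $\|\nabla\theta\|\le2$.*

(ii) *At each nonterminal $\xi$, either $\|\nabla V(\xi)\|\ge\rho$, or $\omega=1$ near $\xi$ and some unit vector $e$ satisfies*
$$\langle\nabla V(\xi),e\rangle\ge0,\qquad\langle\nabla\theta(\xi),e\rangle\ge\tfrac12 .$$

(iii) *If $1\le n<N$ and $\xi$ sees no $e_j$ with $j>n$, then on $\xi+\frac1{10}\mathbb B$ the three functions agree with those of the chain $e_1,\dots,e_{n+1}$.*

*Proof.* Follow the ray $\{te_1:t\le1\}$ and then the quarter circles from $e_j$ to $e_{j+1}$. Round each corner smoothly within distance $\frac1{10}$ of it. At $e_1$, stay in $\operatorname{span}(e_1,e_2)$ and keep the norm nondecreasing. At the other corners, use one fixed rounding in the unit sphere of $\operatorname{span}(e_{j-1},e_j,e_{j+1})$. We obtain a unit speed curve $\gamma$ with uniformly bounded derivatives such that

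$$\gamma(t)=te_1\quad(t\le\tfrac12),\qquad \|\gamma(t)\|\le1,\quad\langle\gamma(t),\gamma'(t)\rangle\ge0\quad(t\ge0).$$

Each point of the curve lies in the span of three consecutive $e_j$. Two overlapping triples belong to an orthonormal family. For points $y,y'$ with disjoint triples, $|\langle y,y'\rangle|\le\frac12\|y\|\|y'\|$. Comparison with the orthonormal case gives

$$\|\gamma(t)-\gamma(s)\|\ge c\min\{|t-s|,1\}$$

with an absolute $c>0$.

Together with the curvature bound, this yields an absolute $\rho\le\frac1{60}$ such that each $\xi$ within $6\rho$ of the curve has a unique nearest point $\gamma(t(\xi))$. Put $r=\xi-\gamma(t)$. Where the nearest point is not an endpoint, the implicit function theorem applied to $\langle r,\gamma'(t)\rangle=0$ shows that $t$ is smooth with uniformly bounded derivatives. Decreasing $\rho$ if necessary, we have

$$\nabla t=\frac{\gamma'}{1-\langle r,\gamma''\rangle},\qquad|\langle r,\gamma''\rangle|\le\tfrac12,\qquad\nabla\tfrac12\|r\|^2=r .$$

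Fix smooth functions with values in $[0,1]$ as follows:

* $\kappa$ is nondecreasing, equals $0$ on $(-\infty,-\frac12]$ and equals $1$ on $[0,\infty)$;
* $\chi$ is nonincreasing, equals $1$ on $[0,3\rho]$ and equals $0$ on $[4\rho,\infty)$;
* $\omega_0$ equals $1$ near $[0,\rho]\cup[3\rho,4\rho]$, and equals $0$ near $2\rho$ and on $[5\rho,\infty)$.

In the tube, set

$$V=\tfrac12\|\xi\|^2-\tfrac12\kappa(t)\chi(\|r\|)\big(\|\xi\|^2-\|r\|^2\big),\qquad\omega=\kappa(t+1)\,\omega_0(\|r\|).$$

Put $\theta=-t$ for $\|r\|<2\rho$ and $\theta=t$ for $\|r\|>2\rho$. Outside the tube, put $V=\frac12\|\xi\|^2$ and $\omega=0$. If $N<\infty$, multiply both factors $\kappa$ by a fixed cutoff that vanishes on the last $\frac1{20}$ of arc length and equals $1$ before the last $\frac1{10}$. This affects only terminal points. Property (i) follows.

To prove (ii), first suppose that $\xi$ is outside the tube, or $\|r\|\ge4\rho$, or $t\le-\frac12$. Then $\nabla V=\xi$, and $\|\xi\|\ge\rho$ because $0$ lies on the curve. Two cases remain.

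If $-\frac12<t<0$, then $V=\frac12\|r\|^2+\frac12(1-\kappa\chi)t^2$. Its derivative in the direction $r/\|r\|$ is at least $\|r\|$, which settles $\|r\|\ge\rho$. For $\|r\|<\rho$ we have $\partial_tV=(1-\kappa)t-\frac12\kappa't^2\le0$, and $e=-\gamma'$ works.

If $t\ge0$ and $\|r\|\le3\rho$, then $\nabla V=r$. So either $\|\nabla V\|\ge\rho$ or $e=-\gamma'$ works. If $t\ge0$ and $3\rho\le\|r\|\le4\rho$, then $\langle\nabla V,\gamma'\rangle=(1-\chi)\langle\gamma,\gamma'\rangle\ge0$, and $e=\gamma'$ works.

For (iii), the two curves agree up to the midpoint of the arc from $e_n$ to $e_{n+1}$. Every later point $y$ of either curve has $\langle y,e_j\rangle\ge1/\sqrt2$ for some $j>n$. Hence $\|y-\xi\|>\frac15$, and the tube around $y$ misses $\xi+\frac1{10}\mathbb B$. □

By Lemma 2.4, the vector field $Z=\nabla V+\frac\rho4\,\omega\nabla\theta$ satisfies

$$Z(p)=p\quad(\|p\|\ge2),\qquad\|Z(p)\|\ge\rho/8\quad(p\text{ nonterminal}).\tag{2.2}$$

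Fix a smooth $\chi_0$ that equals $1$ near $0$ and $0$ on $[1,\infty)$, and put

$$W(p,w)=\chi_0(\|w\|^2)\,\langle Z(p)-p,\,w\rangle .$$

The function $W$ and its first two derivatives are bounded by an absolute constant. It vanishes when $\|p\|\ge2$ or $\|w\|\ge1$, and

$$W(p,w)=O(\|w\|),\qquad p+\nabla_wW(p,w)=Z(p)+O(\|w\|).\tag{2.3}$$

An *inspection* at $\xi$ reveals $V$, $\omega$ and $\theta$ on $\xi+\frac1{10}\mathbb B$.

**Lemma 2.5.** *Let $N=\lfloor e^{d/200}\rfloor$. There is a distribution of chains of length $N$ in $\mathbf R^{5d}$ under which every algorithm making fewer than $N$ inspections inspects a terminal point with probability $o(1)$ as $d\to\infty$, uniformly over algorithms.*

*Proof.* Split $\mathbf R^{5d}$ into five orthogonal copies of $\mathbf R^d$. Choose the $e_j$ independently, with $e_j$ uniform on the unit sphere of copy $j\bmod5$. For a fixed $y\in\mathbb B$ we have $\Pr(\langle y,e_j\rangle\ge\frac16)\le e^{-d/72}$; see [3, Lemma 2.2]. So the vectors form a chain except with probability at most $N^2e^{-d/72}$.

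Fix the random choices of the algorithm. In a simulated run, answer the $n$th inspection using only $e_1,\dots,e_{n+1}$, and stop if these do not form a chain. The $n$th inspected point then depends only on $e_1,\dots,e_n$. Except with probability at most $N^2e^{-d/72}$, for every $n<N$ this point sees no $e_j$ with $j>n$.

If neither exceptional event occurs, Lemma 2.4(iii) and induction show that the simulated run is the true run. No inspected point is then terminal. Finally, condition on the vectors forming a chain. □

## 3. Solvability criteria for monotone and variational couplings

This section proves the first two rows of the classification.

**Theorem 3.1.** *Suppose that each block of $A$ is monotone or variational, and let $0<\varepsilon\le\frac12$.*

(a) *For admissible data in any Hilbert space, an $\varepsilon$-solution of (1.2) can be found deterministically with $O(\varepsilon^{-3}\log\varepsilon^{-1})$ queries.*

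(b) *If all blocks are monotone, then (1.2) has a solution for all admissible data, and $O(\varepsilon^{-1}\log\varepsilon^{-1})$ queries suffice in (a).*

(c) *If some block is not monotone and $\dim H=\infty$, there are admissible data for which (1.2) has no solution.*

*Proof.* Order the blocks so that the inequalities of each block involve only its own unknowns and earlier ones. Once the earlier unknowns are fixed, they contribute linear terms, which can be absorbed into the $\varphi_i$. With (R1), this reduces the theorem to irreducible $A$. It is enough to produce $O(\varepsilon)$-solutions.

**Step 1.** We prove (b). Multiply the $i$th inequality by $d_i$. The operator $DA+\partial(\sum_id_i\varphi_i)$ is maximal monotone with bounded domain, so it is surjective. Lemma 2.1 with $T=DA+\varepsilon I$ gives an $O(\varepsilon)$-solution.

**Step 2.** We prove (a) for variational $A$. Split the unknowns into $x$ and $y$ according to whether $s_i>0$ or $s_i<0$. Multiplying the $i$th inequality by $|s_i|$ gives

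$$0\in\partial\varphi_+(x)+M_+x+M_0^Ty,\qquad0\in\partial\varphi_-(y)-M_0x+M_-y,\tag{3.1}$$

where $M_\pm$ are symmetric and $M_-\succeq0$.

Put $\ell=\|M_+\|+1$. For $w$ with components in $\mathbb B$, add $\ell(x-w)$ to the first inclusion and $\varepsilon y$ to the second. Lemma 2.1 applies to the new system. Its solution is the saddle point of a convex-concave function. Hence its first component $x(w)$ attains

$$e(w)=\min_x\Big\{p(x)+\frac\ell2\|x-w\|^2\Big\},$$

where

$$p(x)=\varphi_+(x)+\tfrac12\langle M_+x,x\rangle+\max_y\Big\{\langle M_0x,y\rangle-\tfrac12\langle(M_-+\varepsilon I)y,y\rangle-\varphi_-(y)\Big\}.$$

For any two such points $w,w'$,

$$e(w')\le e(w)-\frac\ell2\|x(w)-w\|^2+\frac\ell2\|x(w)-w'\|^2.\tag{3.2}$$

In particular, the oscillation of $e$ on the product of unit balls is at most $2\ell m$.

Start from $w_0=0$. Let $(w_{n+1},y_{n+1})$ be the output of Lemma 2.1 for $w=w_n$, and stop when $\|w_{n+1}-w_n\|\le2\varepsilon$. At each earlier stage $\|x(w_n)-w_n\|>3\varepsilon/2$, so (3.2) lowers $e$ by at least $\ell\varepsilon^2$. There are thus at most $2m\varepsilon^{-2}+1$ stages. At the last one the added terms are $O(\varepsilon)$, so the output is an $O(\varepsilon)$-solution of (3.1).

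**Step 3.** We prove (c). The matrix $M_+$ is not positive semidefinite, since otherwise (3.1) shows that $A$ is monotone. Choose a minimal index set $I$ on which $M_+$ is not positive semidefinite. Number the indices so that $1\in I$, and apply (R1). For $j\in I\setminus\{1\}$, put $\varphi_j=\frac\kappa2\|\cdot\|^2+i_{R\mathbb B}$.

For small $\kappa>0$, adding $\kappa s_j$ to these diagonal entries makes the submatrix on $I\setminus\{1\}$ positive definite and leaves a negative eigenvalue on $I$. The Schur complement is therefore negative; write it as $-s_1\sigma$ with $\sigma>0$. For $\|x_1\|\le1$ and $R$ large, the other inequalities have a unique solution, namely the unconstrained one. The system becomes $\sigma x_1\in\partial\varphi_1(x_1)$.

In $L^2(0,1)$ take

$$\varphi_1(x)=\frac\sigma2\int_0^1t\,\big(x(t)^2-x(t)\big)\,dt+i_{\mathbb B}(x).$$

A solution satisfies $(t-1+\mu)x(t)=t/2$, where $\mu\ge0$ and $\mu=0$ unless $\|x\|=1$. If $\mu<1$, this function is not in $L^2$. If $\mu\ge1$, then $\|x\|\le\frac12$, which forces $\mu=0$. So there is no solution. Reductions (R2) and (R3) complete the proof. □

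## 4. A saddle function without approximate critical points

For a smooth function $f(x,y)$, call a point of $\mathbb B\times\mathbb B$ *$\varepsilon$-stationary* for $\min_x\max_yf$ if

$$\operatorname{dist}\big(0,\;(\nabla_xf,-\nabla_yf)+N_{\mathbb B}(x)\times N_{\mathbb B}(y)\big)\le\varepsilon .$$

**Theorem 4.1.** (a) *There is a smooth function $\Pi$ on $\ell^2\times\ell^2$, bounded together with its first two derivatives, such that*

$$\Phi(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\Pi(x,y)\tag{4.1}$$

*satisfies $\inf\|\nabla\Phi\|>0$.*

(b) *There are absolute constants $\varepsilon_0,c>0$ such that the following holds for all large $d$. Suppose that a randomized algorithm evaluates $f$ and its derivatives, and finds an $\varepsilon_0$-stationary point with probability at least $\frac12$ for every smooth $f$ on $\mathbf R^d\times\mathbf R^d$ that satisfies $|f|,\|\nabla f\|,\|\nabla^2f\|\le1$ on $\mathbb B\times\mathbb B$. Then it makes at least $e^{cd}$ evaluations.*

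*Proof.* Fix a chain in $E$. All constants below are absolute.

**Step 1.** We construct a periodic family of saddle functions. Fix a smooth $10$-periodic function $s:\mathbf R\to[0,1]$ with $s=1$ on $[-1,6]$ and $s=0$ on $[7,8]$. For $M\ge10$, choose a smooth $10$-periodic function $\lambda$ as follows.

| $\tau\in$ | $[0,5]$ | $[5,6]$ | $[6,7]$ | $[7,8]$ | $[8,9]$ | $[9,10]$ |
|---|---|---|---|---|---|---|
| $\lambda(\tau)$ | $\tau$ | rises to $M$ | $M$ | falls to $-M$ | $-M$ | rises to $0$ |

Let $\beta$ be a smooth radial function on $E$ with bounded support, equal to $\frac12\|w\|^2$ on $\mathbb B$. Define

$$\Psi(\tau;p,w)=\langle p,w\rangle+s(\tau)W(p,w)+\lambda(\tau)\beta(w).$$

We claim that $M$ and $\eta,c_1>0$ can be chosen so that $\|\nabla_{p,w}\Psi\|\le\eta$ implies

$$
\begin{cases}\partial_\tau\Psi\ge-c_1&\text{for all }\tau,\\ \partial_\tau\Psi\ge2c_1&\text{if }\tau\in[0,5]\text{ and }p\text{ is nonterminal}.\end{cases}\tag{4.2}
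$$

Take $\eta\le\rho/16$. If $\|w\|\ge1$, then $\nabla_p\Psi=w$ is too large. Hence $\|w\|<1$, and

$$\nabla_w\Psi=p+s\nabla_wW+\lambda w,\qquad\partial_\tau\Psi=s'W+\tfrac12\lambda'\|w\|^2 .$$

On $[0,6]\cup[9,10]$ we have $s'=0$ and $\lambda'\ge0$, so $\partial_\tau\Psi\ge0$.

On $[0,5]$, (2.3) gives $\nabla_w\Psi=Z(p)+O(\|w\|)$, with a constant independent of $M$. For nonterminal $p$, (2.2) then bounds $\|w\|$ from below. Thus $\partial_\tau\Psi=\frac12\|w\|^2\ge2c_1$, where $c_1$ is independent of $M$ and $\eta$.

On $[6,7]\cup[8,9]$ we have $\partial_\tau\Psi=s'W$. This vanishes if $\|p\|\ge2$. Otherwise $M\|w\|\le3+\sup\|\nabla W\|$, so $|s'W|=O(1/M)$ by (2.3). Fix $M$ so that this is at most $c_1$.

On $[7,8]$ we have $\nabla_p\Psi=w$, so $|\partial_\tau\Psi|\le\frac12\eta^2\max|\lambda'|$. Decreasing $\eta$ proves (4.2).

**Step 2.** We add two copies in opposite phases. For $v=(p,w,p',w')\in E^4$, put

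$$\Xi(\tau,v)=\Psi(\tau;p,w)+\Psi(\tau+5;p',w')=Q(v)+P(\tau,v),$$

where $Q(v)=\langle p,w\rangle+\langle p',w'\rangle$. The function $P$ and its first two derivatives are bounded. One of $\tau$ and $\tau+5$ lies in $[0,5]$ modulo $10$. So for nonterminal $p,p'$, (4.2) gives

$$\|\nabla_v\Xi\|\le\eta\quad\Longrightarrow\quad\partial_\tau\Xi\ge c_1.\tag{4.3}$$

**Step 3.** We let $\theta$ drive the phase. For a small constant $a>0$, define

$$\Phi(\xi,v,\xi')=V(\xi)+a\big[Q(v)+\omega(\xi)P(\theta(\xi),v)\big]-\tfrac12\|\xi'\|^2$$

on $E^6$. Suppose that $\xi,p,p'$ are nonterminal.

If $\|\nabla V(\xi)\|\ge\rho$, then $\|\nabla_\xi\Phi\|\ge\rho-O(a)\ge\rho/2$. Otherwise $\omega=1$ near $\xi$, so the bracket equals $\Xi(\theta(\xi),v)$ there. In that case either $\|\nabla_v\Phi\|\ge a\eta$, or (4.3) and the vector $e$ of Lemma 2.4(ii) give

$$\langle\nabla_\xi\Phi,e\rangle=\langle\nabla V,e\rangle+a\,\partial_\tau\Xi\,\langle\nabla\theta,e\rangle\ge ac_1/2 .$$

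The form $\frac12\|\xi\|^2+aQ(v)-\frac12\|\xi'\|^2$ has three positive and three negative copies of $E$. A fixed linear change of variables therefore puts $\Phi$ in the form (4.1) on $E^3\times E^3$. Call $z=(x,y)$ *terminal* if one of its linear images $\xi,p,p'$ is terminal. For every chain we have proved:

* **(P1)** $\Pi$ and its first two derivatives are bounded by an absolute constant.
* **(P2)** $\|\nabla\Phi(z)\|\ge c_0$ at nonterminal $z$, where $c_0>0$ is absolute.
* **(P3)** Near $z$, the function $\Pi$ depends on the chain only through $V,\omega,\theta$ near three fixed linear images of $z$.

The standard basis of $\ell^2$ now gives (a).

**Step 4.** We prove (b). Let $R$ exceed the bound for $\|\nabla\Pi\|$ by $1$. If $\|x\|=R$ and $n\in N_{R\mathbb B}(x)$, then $\langle\nabla_x\Phi+n,x\rangle\ge\|x\|$. The same holds for $-\nabla_y\Phi$ when $\|y\|=R$. Thus every point of $R\mathbb B\times R\mathbb B$ with stationarity residual below $\min\{1,c_0\}$ is interior, and it is terminal by (P2).

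Take $f$ to be a small constant multiple of $\Phi(R\,\cdot)$, with the chain drawn as in Lemma 2.5. By (P3), each evaluation costs three inspections. Three more inspections, at the images of a correct output, reach a terminal point. Lemma 2.5 gives the bound. If the dimension is not a multiple of $15$, let $\Pi$ be independent of the leftover coordinates. □

## 5. Unsolvability criteria for all other couplings

We now realize either $Z$ or $\nabla\Phi$ inside (1.2), using convex potentials only.

**Theorem 5.1.** *Suppose that some block of $A$ is neither monotone nor variational. There are $\varepsilon_0,c>0$, depending only on $A$, with the following properties.*

(a) *In every infinite-dimensional Hilbert space, some admissible data have no $\varepsilon_0$-solution. If $A$ is irreducible and $H=\ell^2$, one can take $\varphi_i=g_i+i_{\mathbb B}$, where $g_i$ is smooth and convex with Lipschitz gradient.*

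(b) *For all large $d$, a randomized algorithm that finds an $\varepsilon_0$-solution with probability at least $\frac12$ for all admissible data on $\mathbf R^d$ makes at least $e^{cd}$ queries.*

*Proof.* By (R1), assume that $A$ is irreducible. Fix a chain in $E$. No constant below depends on $E$ or on the chain.

Steps 1 and 2 produce a space $H$, which is $E^k$ or $(E^3)^k$, a tuple $K^0\in\mathcal P_k$, and matrices $U,U'$. The columns of $U$ are a basis of $\ker A_{K^0}$, and $U'^TA_{K^0}=0$. After a renumbering of the indices, they also produce a function

$$h(x)=\tfrac12\langle K^1_1x_1,x_1\rangle+\psi(x_1),\qquad x\in H^m,$$

where $K^1_1$ is symmetric and $\psi$ has bounded first and second derivatives. With $K^1=(K_1^1,0,\dots,0)$, these will satisfy

$$K^0+\delta K^1\in\mathcal U_k\quad\text{for all small }\delta>0,\tag{5.1}$$

$$U'^T\nabla h(Uz)=\pm Z(z)\qquad\text{or}\qquad U'^T\nabla h(Uz)=\nabla\Phi(z).\tag{5.2}$$

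**Step 1.** Suppose that $A$ is not symmetrizable. Take $k=m$, take $K^0$ and $u$ from Lemmas 2.2 and 2.3, and let $v$ span $\ker A_{K^0}^T$.

We claim that $u_i$ and $v_i$ are linearly independent for some $i$. Otherwise $v_i=s_iu_i$ for all $i$, and

$$\sum_ja_{ji}s_ju_j=-s_iK^0_iu_i=s_i\sum_ja_{ij}u_j .$$

The $u_j$ are independent, so $s_ja_{ji}=s_ia_{ij}$ for all $i,j$. Since $v\ne0$ and $A$ is irreducible, no $s_i$ vanishes. Then $A$ is symmetrizable, a contradiction.

Assume that the index is $i=1$. Choose linear functionals $\alpha,\beta$ on $\mathbf R^m$ with

$$\alpha u_1=\beta v_1=1,\qquad\alpha v_1=\beta u_1=0 .$$

They also map $H=E^m$ to $E$. Put $U=u$, $U'=v$ and

$$h(x)=\pm\big[\langle\alpha x_1,\beta x_1\rangle+W(\alpha x_1,\beta x_1)\big].$$

At $x_1=u_1\otimes z+v_1\otimes w$, the bracket equals $\langle z,w\rangle+W(z,w)$. So (2.3) gives the first identity in (5.2).

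The derivative of $\det A_K$ at $K^0$ in the direction $K^1$ is a fixed nonzero multiple of $v_1^TK_1^1u_1=\pm1$. Hence $K^0$ has a neighbourhood in which $\{\det A_K>0\}$ is connected. This set meets $\mathcal U_m$, so it lies in $\mathcal U_m$. One choice of sign therefore gives (5.1).

**Step 2.** Suppose that $SA$ is symmetric for an invertible diagonal $S$. Neither $S$ nor $-S$ shows $A$ to be variational. In particular, $SA$ is not positive semidefinite on $\{i:s_i>0\}$. So $\det A_{II}<0$ for some $I\subset\{i:s_i>0\}$. Apply Lemma 2.3 with all $\zeta_i$ equal to one unit vector, and call the result $K^+,u^+$.

The matrix $\Sigma(K)=(S\otimes I_m)A_K$ is symmetric. Let $n_-=m\,|\{i:s_i<0\}|$. On $\mathcal U_m$, the matrix $\Sigma(K)$ has exactly $n_-$ negative eigenvalues, as one sees by taking $K=tI$ with $t\to\infty$.

The submatrix of $A$ on $\{i:s_i<0\}$ is self-adjoint for the weights $|s_i|$, and its eigenvalues are at least $-\|A\|$. By Lemma 2.3(i), $\Sigma(K^+)$ is therefore negative definite on the corresponding coordinates. So it has at least $n_-$ negative eigenvalues.

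Near $K^+$, let $\mu(K)$ be the simple eigenvalue of $\Sigma(K)$ with $\mu(K^+)=0$. Its derivative at $K^+$ in a direction $K'$ is

$$\|u^+\|^{-2}\sum_is_i\langle K'_iu_i^+,u_i^+\rangle,$$

which is not identically zero. Choose a small neighbourhood in which $\{\mu>0\}$ is connected. Where $\mu<0$, there are more than $n_-$ negative eigenvalues. Hence $\mathcal U_m$ meets, and so contains, the part where $\mu>0$. We conclude that

$$\sum_is_i\langle K'_iu_i^+,u_i^+\rangle>0\quad\Longrightarrow\quad K^++\delta K'\in\mathcal U_m\ \text{ for small }\delta>0.\tag{5.3}$$

The same argument for $-S$ gives $K^-,u^-$ that satisfy (5.3) with the inequality on the left reversed.

Take $k=2m$, $K^0=K^+\oplus K^-$ and $H=(E^3)^{2m}$. Let $U$ have the columns $u^+$ and $u^-$, placed in their respective summands, and put $U'=(S\otimes I_{2m})U$. Since $u_1^\pm\ne0$, there are functionals $\alpha^\pm$, each vanishing on the other summand, with $\alpha^\pm u_1^\pm=1$. Define

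$$h(x)=s_1^{-1}\Phi(\alpha^+x_1,\alpha^-x_1).$$

The second identity in (5.2) holds. By (4.1), $K_1^1$ is the direct sum of the matrices $\pm s_1^{-1}(\alpha^\pm)^T\alpha^\pm$. The two sums in (5.3) equal $+1$ and $-1$, which proves (5.1).

**Step 3.** We make a Lyapunov–Schmidt estimate for

$$F_\delta(x)=A_{K^0}x+\delta\nabla h(x).$$

Write $x=Uz+y$, with $y$ orthogonal to the range of $U$. Since $\|y\|=O(\|A_{K^0}x\|)$ and $\nabla h$ has linear growth, for small $\delta$ we have

$$\|y\|=O\big(\|F_\delta(x)\|+\delta(1+\|z\|)\big).$$

Also $\nabla h$ is Lipschitz and $U'^TF_\delta(x)=\delta U'^T\nabla h(x)$. Therefore

$$\delta\,\|U'^T\nabla h(Uz)\|\le O(\|F_\delta(x)\|)+O(\delta^2)(1+\|z\|).$$

Both $Z$ and $\nabla\Phi$ differ from a linear isometry by a bounded map. By (2.2), (P2) and (5.2), the norm on the left is at least a constant times $1+\|z\|$ at nonterminal $z$. Thus there is $c_2>0$ such that, for all small $\delta$,

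$$\|F_\delta(x)\|\ge c_2\delta\quad\text{unless $z$ is terminal}.\tag{5.4}$$

**Step 4.** We pass to convex potentials with bounded domains. Fix $\delta_0$ such that (5.1) holds on $(0,\delta_0]$. Join $K^0+\delta K^1$ to $K^0+\delta_0K^1$ by a segment, and continue to $\Lambda I$ along a fixed polygonal path in $\mathcal U_k$. All matrices on this path are $\succeq3\sigma I_k$, for some $\sigma>0$ independent of $\delta$.

Fix $\delta$ so small that (5.4) holds, that $\delta\|\nabla^2\psi\|\le\sigma$, and that the requirement in Step 5 is met. Parametrize the path smoothly as $K(\tau)$, $\tau\in\mathbf R$, with $K(\tau)=K^0+\delta K^1$ for $\tau\le0$ and $K(\tau)=\Lambda I$ for $\tau\ge1$. For $0<\eta<1$ and $R>0$, put

$$\tau(y)=\eta\log(\|y\|/R),\qquad q_i(y)=\tfrac12\langle K_i(\tau(y))y,y\rangle,\qquad q_i(0)=0 .$$

Differentiation gives, uniformly in $R$,

$$\nabla q_i(y)=K_i(\tau(y))y+O(\eta\|y\|),\qquad\nabla^2q_i(y)=K_i(\tau(y))+O(\eta).$$

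For $x\in H^m$ we also have

$$\big\|\big(K_i(\tau(x_i))-K_i(\tau(x))\big)x_i\big\|=O\Big(\eta\|x_i\|\log\frac{\|x\|}{\|x_i\|}\Big)=O(\eta\|x\|).$$

With $q(x)=\sum_iq_i(x_i)$, it follows that

$$Ax+\nabla q(x)=A_{K(\tau(x))}x+O(\eta\|x\|).$$

The matrices $A_{K(\tau)}$ are uniformly invertible. So we can fix $\eta$ such that $\nabla^2q_i\succeq2\sigma I$ and $\|Ax+\nabla q(x)\|\ge c_3\|x\|$, where $c_3>0$ is independent of $R$.

Put $g_1=q_1+\delta\psi$, $g_i=q_i$ for $i>1$, and $g(x)=\sum_ig_i(x_i)$. These functions are smooth and convex, with Lipschitz gradients. Choose $R$ so large that

$$\|Ax+\nabla g(x)\|\ge1\qquad(\|x\|\ge R).$$

For $\|x\|\le R$ we have $Ax+\nabla g(x)=F_\delta(x)$.

The map $\nabla g-\Lambda I$ is bounded. Hence there is $R'>R$ such that $\langle Ax+\nabla g(x),x\rangle\ge\|x\|$ for $\|x\|\ge R'$. Set

$$\varphi_i=g_i+i_{R'\mathbb B}.$$

Normal vectors to the balls can only increase the last inner product. So a point with residual below $1$ has $\|x\|<R'$, and no constraint is active there. It then has $\|x\|<R$, and its residual equals $\|F_\delta(x)\|$.

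By (5.4), every point with residual below $\min\{1,c_2\delta\}$ has terminal $z$. After (R3), this applies with

$$\varepsilon_0=\frac{\min\{1,c_2\delta\}}{2R'} .$$

The standard basis of $\ell^2$, together with (R2), proves (a).

**Step 5.** We prove (b), working before the rescaling. Only $\psi$ depends on the chain, and it does so through at most three fixed linear images of its argument. A value query therefore costs at most three inspections.

For a proximal query to $\varphi_1$, the point

$$y^0=\operatorname{prox}_{\lambda(q_1+i_{R'\mathbb B})}(y)$$

is independent of the chain. Strong convexity of $q_1$ gives, for every $\lambda>0$,

$$\|\operatorname{prox}_{\lambda\varphi_1}(y)-y^0\|\le\frac{\delta\sup\|\nabla\psi\|}{2\sigma}.$$

We require $\delta$ to be so small that the three linear images move by less than $\frac1{10}$ on a ball of this radius. Three inspections then determine $\varphi_1$ on the ball about $y^0$. They also determine the proximal point, which is the unique minimizer of the proximal objective on that ball.

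A correct output yields a terminal point after three further inspections. The dimension of $H$ is at most $6m\dim E$. Lemma 2.5 and (R2) now give (b). □

We return to the system studied in [12, 13].

**Corollary 5.2.** *Let $\nu_1,\nu_2,L_1,L_2>0$. Consider (1.1) with $C$ bounded and $F_j=\nabla f_j$, where $f_j$ is convex on $H$ with $L_j$-Lipschitz gradient.*

(a) *If $\nu_1L_1+\nu_2L_2\le4$, a solution always exists.*

(b) *If $\nu_1L_1+\nu_2L_2>4$, there are such data in $\ell^2$ with $\inf_{x\in C}\|x-Gx\|>0$.*

*Proof.* For the matrix (1.3), the quadratic form at $(x,y,p,q)$ is

$$\|x-y\|^2+\langle x-y,p-q\rangle+\|p\|^2/h_1+\|q\|^2/h_2 .\tag{5.5}$$

It is nonnegative exactly when $h_1+h_2\le4$. By the Baillon–Haddad theorem, $\nu_jF_j$ is $1/h_j$-inverse strongly monotone. Apply (5.5) to differences of the vectors $(x,y,\nu_1F_1y,\nu_2F_2x)$. This shows that for $h_1+h_2\le4$, (1.1) is a continuous monotone variational inequality on the bounded set $C\times C$. Part (a) follows.

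For (b), the matrix (1.3) is irreducible. It is not symmetrizable, since $a_{13}\ne0=a_{31}$. Suppose that $DA+A^TD\succeq0$ with $D$ positive and diagonal. Taking $p=q=0$ gives $d_1=d_2$. Taking $x=y$ arbitrary then gives $d_3=d_4=d_1$. By (5.5), $A$ is therefore not monotone when $h_1+h_2>4$.

Let $\varphi_i=g_i+i_{\mathbb B}$ be the data of Theorem 5.1(a). The convex functions

$$k_j=\big(\varphi_{j+2}+\|\cdot\|^2/(2h_j)\big)^*$$

have $h_j$-Lipschitz gradients. For small $\eta>0$, define in $\ell^2\times\mathbf R$

$$C=\{(x,s):x\in\mathbb B,\ \eta g_1(x)-1\le s\le1-\eta g_2(x)\},$$

$$\nu_1f_1(x,s)=k_1(x)+s/\eta,\qquad\nu_2f_2(x,s)=k_2(x)-s/\eta .$$

The two constraints on $s$ are never active together. So every normal vector to $C$ at $(x,s)$ has the form

$$(n,0)+\lambda(\eta\nabla g_1(x),-1)+\lambda'(\eta\nabla g_2(x),1),$$

with $n\in N_{\mathbb B}(x)$, $\lambda,\lambda'\ge0$ and $\lambda\lambda'=0$.

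Suppose that $X\in C$ and $\|X-GX\|\le\eta$. Write $GX=(x,s)$ and $P_C(X-\nu_2F_2X)=(y,s')$. Up to errors $O(\eta)$,

$$0\in N_C(x,s)+\big(x-y+\nabla k_1(y),\ s-s'+1/\eta\big),$$

$$0\in N_C(y,s')+\big(y-x+\nabla k_2(x),\ s'-s-1/\eta\big).$$

The last coordinates force $\eta\lambda=1+O(\eta)$ in the first inclusion and $\eta\lambda'=1+O(\eta)$ in the second. Thus $(x,y,\nabla k_1(y),\nabla k_2(x))$ satisfies the first two inclusions of (1.2) up to $O(\eta)$. It satisfies the last two exactly, by the definition of $k_j$. For small $\eta$ this contradicts Theorem 5.1(a). □

**Remark 5.3.** When $m=2$, the third case of the classification occurs exactly when $a_{12}a_{21}<0$, $a_{11}<0$ and $a_{22}<0$.

**Remark 5.4.** Let $\lambda>1$ and consider the cycle $x_i=\operatorname{prox}_{\varphi_i}(\lambda x_{i-1})$, with indices modulo $m$. Its matrix has the negative eigenvalue $1-\lambda$, so it is not monotone. For $m=2$ the matrix is symmetric, and approximate cycles exist for all admissible data. For $m\ge3$ it is not symmetrizable, and in $\ell^2$ approximate cycles can fail to exist, however close $\lambda$ is to $1$. Thus the distinction between two and three factors found in [2] also governs approximate solvability.

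**Remark 5.5.** The negative results do not depend on the choice of residual. If $x'=\operatorname{prox}_\varphi(x-Ax)$, then $x'$ is a $(1+\|A\|)\|x-x'\|$-solution, and

$$\|x-x'\|^2\le\langle Ax,x-x'\rangle+\varphi(x)-\varphi(x').$$

So Theorem 5.1 also holds, with a smaller $\varepsilon_0$, for the fixed point residual and for the largest violation of (1.2). We do not claim that the exponent $3$ in Theorem 3.1(a) is optimal.
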